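# Approximate Window Search with a Single Nearest Neighbor Query

Claude

*Autonomous unpublished manuscript*

## Abstract

In *window search*, each data point has a numeric label, and a query asks for a near neighbor whose label lies in a given interval. Engels et al. (2024) reduce this problem to logarithmically many queries to ordinary $c$-approximate nearest neighbor indices. We show that one such query suffices. For constant $\varepsilon>0$, with $O(N\log N)$ indexed points and extra words, we obtain approximation $(1+\varepsilon)(2c+1)$ in every metric space, and $(1+\varepsilon)c$ on data of bounded doubling dimension. The value $2c+1$ is a sharp threshold. In general metrics, every black-box reduction with a smaller factor and polylogarithmic overhead needs $\Omega(\log N/\log\log N)$ index queries, even with unlimited auxiliary memory.

## 1. Introduction

A $c$-approximate nearest neighbor ($c$-ANN) index takes a query point and returns a data point at most $c$ times farther away than the closest one. Applications often restrict the answer to a range of dates or prices. Engels et al. (2024) call this *window search*, and they solve it with an arbitrary $c$-ANN algorithm $A$ as a subroutine. Suppose $A$ has query time $A_q(D,m)$ on $m$-point subsets of an $N$-point dataset $D$, and a distance costs $d$ to evaluate. Their main theorem says that their $\beta$-Window Search Tree ($\beta$-WST) has approximation factor $c$ and query time

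$$O\Big(\beta d\log_\beta N+\beta\sum_{j=0}^{\log_\beta N}A_q(D,N\beta^{-j})\Big).\tag{1}$$

The sum arises because the window is cut into indexed pieces, each of which is searched. One could instead search a single superset of the window and discard the invalid results. That approach fails when many points near the query have the wrong labels.

We make use of the invalid result. If the superset returns a point $p$ outside the window, then the window point nearest to $p$ is a $(2c+1)$-approximate answer. This point can be precomputed, since $p$ belongs to the dataset. The difficulty is memory: even for windows with one fixed endpoint, the answers for all $p$ can change $\Omega(N^2)$ times in total. We show that $(1+\varepsilon)$-approximate answers for such windows fit in linear space in every metric. For a window of $w$ points, this replaces (1) by

$$O\big(A_q(D,\min\{N,2\beta w\})+d+\log N\big).\tag{2}$$

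Our results are as follows.

1. In every metric space, one index query and two distance evaluations give factor $(1+\varepsilon)(2c+1)$ in time (2) (Theorem 5.3).
2. In doubling dimension $\delta$, one index query and $O((20/\varepsilon)^\delta\log(2/\varepsilon))$ distance evaluations give factor $(1+\varepsilon)c$ (Theorem 5.5). Neither reduction depends on the aspect ratio of the data or on the label distribution.
3. The loss in general metrics is necessary. With polylogarithmic overhead, every factor below $2c+1$ requires $\Omega(\log N/\log\log N)$ index queries. At factor $c$, the $\Theta(\log N)$ queries of the $2$-WST are optimal for the number of points it indexes (Theorem 5.7).

The gain over (1) is largest when $A_q$ grows slowly with $m$. If $A_q(D,m)=dm^\rho$ and $\beta$ is constant, the sum in (1) is already geometric. Our tables take quadratic time to build. Lemma 5.4 builds them from a near-linear number of window queries, at a larger approximation factor.

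## 2. Related Work

**Window Search.** The closest work is Engels et al. (2024), and (1) is the best worst-case bound we know of for an arbitrary index in an arbitrary metric at this size. We borrow the overlapping ranges of their Super Postfiltering method. SeRF (Zuo et al., 2024) and iRangeGraph (Xu et al., 2024) are practical graph indices for the problem. ESG (Yang et al., 2025) searches at most two indices, but its analysis assumes independent labels. Zou et al. (2026) prune edges in label order so that every window induces a graph with monotone paths between its data points. Our nets in Section 4.3 use the same idea of pruning in label order.

**Range Restrictions.** Adding a range restriction to a decomposable search problem at a logarithmic cost goes back to Bentley (1979). Lemma 5.8 uses the multilevel ranges of Bentley and Maurer (1980). Our lower bound hides the answer at one of many geometric scales, in the spirit of Fredman and Saks (1989).

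For fixed-dimensional Euclidean data, Bannister et al. (2014) answer approximate window queries in $O(\log w)$ time and $O(N\log N)$ space, given the ranks of the endpoints. Locality-sensitive orderings (Chan et al., 2020; La and Le, 2024) offer a related route for doubling metrics, and we do not claim optimal memory in that case. These methods do not apply to general metrics.

**Distance Oracles.** The detour through a nearby point is the familiar stretch-3 argument (Thorup and Zwick, 2005). Vertex-label oracles (Hermelin et al., 2011) approximate the distance from a data point to a label class. The successive nearest neighbors of a point in a growing prefix form its *least-element list* (Cohen, 1997), which has logarithmic expected length for a random order. Lemma 5.2 stores approximate lists for a worst-case order in constant space per point. Its proof uses shifted nested grids, a standard device (e.g., Arora, 1998).

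## 3. Definitions

Let $D$ be a set of $N\ge2$ points in a metric space $V$, each with a real label. We write $|xy|$ for distance, and logarithms are base 2 unless marked. Sorting by label, with ties broken arbitrarily, gives the points *ranks* $0,\dots,N-1$.

**Definition 3.1** (Approximate Window Search). A query is a point $q\in V$ and an interval $(a,b)$. Its *window* $W$ is the set of data points with labels in $(a,b)$, and $w=|W|$. Let $q^*$ be a point of $W$ nearest to $q$, and let $\mathrm{opt}=|qq^*|$. A *$c'$-approximate answer* is a point $y\in W$ with $|qy|\le c'\,\mathrm{opt}$, or $\emptyset$ if $W$ is empty.

**Definition 3.2** (Doubling Dimension). $D$ has doubling dimension at most $\delta\ge1$ if, in the metric space $D$, every ball is covered by at most $2^\delta$ balls of half its radius.

**Definition 3.3** (Black-Box Reduction). Let $s,k,e\ge1$ be integers. An *$(s,k,e)$-reduction* sees all labels and distances in $D$. It chooses a family $\mathcal F$ of nonempty subsets with $\sum_{S\in\mathcal F}|S|\le sN$, and may store any other information.

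At query time it is given the window. It learns about $q$ only through the following operations, chosen adaptively:

- at most $k$ *calls*, each returning a $c$-ANN of $q$ in a chosen $S\in\mathcal F$;
- at most $e$ *evaluations* of $|qx|$ for $x\in D$, one of which is at the output point.

The reduction may be randomized. It must succeed with probability at least $2/3$ for every query and every valid way of answering calls.

For the upper bounds we use a real RAM, with floors and logarithms allowed during construction. We take $A_q(D,m)$ to be nondecreasing in $m$. Throughout, $\beta\in[2,N]$ is an integer, $\varepsilon\in(0,1]$, and

$$\eta=\varepsilon/5,\qquad K=2+2/\eta.$$

## 4. Window Search Algorithms

Section 4.1 treats data points and prefixes of a sequence. Section 4.2 extends this to arbitrary query points and windows, and Section 4.3 refines the answer for doubling data.

### 4.1 Prefix Tables

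Let $u_1,\dots,u_m$ be distinct points. Put $P_t=\{u_1,\dots,u_t\}$ and $f_i(t)=\min_{x\in P_t}|u_ix|$. Given $1\le t<i$, we want a point of $P_t$ at distance about $f_i(t)$ from $u_i$. Each point will store its own answers over a limited range of distances, and borrow the answer of a nearby point beyond that range.

**Table Construction.** For $i\ge2$, let $u_{\pi(i)}$ be a point of $P_{i-1}$ nearest to $u_i$, and let $r_i=|u_iu_{\pi(i)}|$. The parent map $\pi$ defines a tree with root $1$ and edge lengths $r_i$. Lemma 5.1 assigns each $i\ge2$ a radius $\lambda_i>r_i/2$. Define

$$\theta_{i,l}=(1+\eta)^lr_i,\qquad v_{i,l}=\min\{v:|u_iu_v|\le\theta_{i,l}\}\qquad(0\le l\le L_i),$$

where $L_i$ is the least $l$ with $\theta_{i,l}\ge K\lambda_i$. Vertex $i$ stores the nonincreasing list $v_{i,0},\dots,v_{i,L_i}$ and the key $\tau_i=v_{i,L_i}$. The root has key $\tau_1=0$.

**Algorithm 1: Lookup$(i,t)$**

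1. Let the *proxy* $j$ be the first vertex with $\tau_j\le t$ on the path from $i$ to the root, including $i$ itself.
2. Let $l$ be least with $v_{j,l}\le t$.
3. Return $y=u_{v_{j,l}}$.

### 4.2 Anchored Window Index

**Index Construction.** For each level $h=1,\dots,\lceil\log_\beta N\rceil$, the *blocks* are the nonempty rank intervals

$$[n\beta^h,(n+2)\beta^h)\cap[0,N),\qquad n=0,1,2,\dots.$$

Build an index with $A$ on every block. The *anchors* of a level-$h$ block $B$ are the multiples of $\beta^{h-1}$ in $B$, so there are at most $2\beta$ of them. For each anchor $g$, build prefix tables on two orderings of all of $B$:

- *rightward:* $g,g+1,\dots,\max B$, followed by $g-1,\dots,\min B$;
- *leftward:* $g,g-1,\dots,\min B$, followed by $g+1,\dots,\max B$.

**Algorithm 2: Query$(q,(a,b))$**

1. Find the rank interval $W$ by binary search. If $w\le1$, return its point or $\emptyset$.
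2. At level $h=\lceil\log_\beta w\rceil$, take the block $B$ with $n=\lfloor\min W/\beta^h\rfloor$, and an anchor $g\in W$.
3. Query the index of $B$ with $q$, obtaining $p$. If $p\in W$, return $p$.
4. The *halves* $[g,\max W]$ and $[\min W,g]$ are prefixes of the two orderings for $g$. For each half, run Lookup$(i,t)$, where $t$ is the size of the half and $i$ is the position of $p$ in that ordering.
5. Return the candidate closest to $q$.

### 4.3 Refinement by Nets

For doubling data we enlarge each prefix table. For every $j\ge2$ and every radius $R\in\{r_j,2r_j,4r_j,\dots\}$ with $R\le16K\lambda_j/\eta$, store a set $\mathrm{Net}(j,R)$. To build it, scan $u_1,u_2,\dots$ in order. Keep a point if it is within $R$ of $u_j$ and farther than $\eta R$ from all points kept so far.

Suppose a lookup in Step 4 has proxy $j$ and result $y$, and let $\theta=|u_jy|$. The *refined query* adds to the candidates all points of $\mathrm{Net}(j,R)\cap P_t$, for every stored $R\in[\theta/2,\,8\theta/\eta]$.

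## 5. Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Analysis of Prefix Tables

Small radii keep the lists short, while large radii keep proxies close. The first lemma achieves both.

**Lemma 5.1.** Consider a tree on $\{1,\dots,m\}$ with root $1$, where the edge from $i$ to its parent has length $r_i>0$. In $O(m\log m)$ time one can find radii $\lambda_i>r_i/2$ such that:

1. $\sum_{i\ge2}\log(\lambda_i/r_i)\le2m$;
2. the path from any vertex to a proper ancestor $j$ has length less than twice the largest radius of a vertex on the path other than $j$.

**Lemma 5.2.** In any metric space, a prefix table takes $O(m\varepsilon^{-1}\log(2/\varepsilon))$ words, and Lookup$(i,t)$ takes $O(\log m)$ time for $1\le t<i$. With $f=f_i(t)$, its proxy $j$ and result $y\in P_t$ satisfy

$$j>t,\qquad |u_iu_j|\le\eta f,\qquad |u_jy|\le(1+\eta)f_j(t),\qquad |u_iy|\le(1+4\eta)f.$$

### 5.2 Analysis of the Anchored Window Index

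Our main theorem has the same hypothesis on $A$ as (1).

**Theorem 5.3.** Suppose $A$ answers $c$-ANN queries on every $m$-point subset of $D$ in time $O(A_q(D,m))$. Then Algorithm 2 returns a $(1+\varepsilon)(2c+1)$-approximate answer. It makes at most one index query and two distance evaluations, and runs in time

$$O\big(A_q(D,\min\{N,2\beta w\})+d+\log N\big).$$

The indices hold at most $2N\lceil\log_\beta N\rceil$ points in total. The tables take

$$M=O\big(\varepsilon^{-1}\log(2/\varepsilon)\,\beta N\log_\beta N\big)$$

words and are built deterministically in $O(\beta N^2d+M)$ time.

For $\beta=2$ and constant $\varepsilon$, we have $M=O(N\log N)$. A $2$-WST already uses this much memory when its indices take one word per point. If $A$ is randomized, the answer is correct whenever the single index query succeeds.

The quadratic construction can be avoided by using a WST during preprocessing.

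**Lemma 5.4.** Suppose $c$-approximate window queries on rank intervals of $D$ can be answered in time $Q$. Then tables of $M'=O(\varepsilon^{-1}\log(2c/\varepsilon)\,\beta N\log_\beta N)$ words can be built in $O(M'(Q+d)\log N)$ time. With these tables, Algorithm 2 has the same query time and factor $(1+\varepsilon)(c^2+2c)$.

On doubling data, the loss in approximation can be made arbitrarily small.

**Theorem 5.5.** Under the hypothesis of Theorem 5.3, suppose $D$ has doubling dimension at most $\delta$, and let $\Lambda=(20/\varepsilon)^\delta\log(2/\varepsilon)$. The refined query returns a $(1+\varepsilon)c$-approximate answer with at most one index query, in time

$$O\big(A_q(D,\min\{N,2\beta w\})+\Lambda d+\log N\big).$$

The tables take $O(\Lambda\beta N\log_\beta N)$ words and are built in $O(\Lambda\beta N^2d)$ time.

**Corollary 5.6.** In doubling dimension $\delta$, $(1+\varepsilon)$-approximate window search can be solved with $(2/\varepsilon)^{O(\delta)}N\log N$ words and query time

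$$O(\log N)+d\big(2^{O(\delta)}\log(w+1)+(2/\varepsilon)^{O(\delta)}\big).$$

For constant $\delta$, $d$ and $\varepsilon$, this is $O(\log N)$. The Vamana instantiation of Engels et al. gives $O(\log N\log^2\Delta)$ in that regime, where $\Delta$ is the aspect ratio of $D$.

### 5.3 Optimality of the Approximation Factor

**Theorem 5.7.** There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $N$ and all $c\ge1$. Suppose an $(s,k,e)$-reduction achieves factor $c'$ on all $N$-point datasets in all metric spaces.

- **(a)** If $c'<c+2$ and $e\le N^{1/3}$, then $k\log(2+s/k)\ge\kappa\log N$.
- **(b)** If $c'<2c+1$, then $k\log\big(e\,(2+s/k)\big)\ge\kappa\log N$.

For $s=O(\log N)$, part (a) gives $k=\Omega(\log N)$, which the $2$-WST attains. Part (b) is matched by a standard multilevel construction. The same construction also improves on the number of queries in (1), with no loss in approximation, when the indices have superlinear size.

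**Lemma 5.8.** For each integer $\gamma\ge2$, factor $c$ is achievable with $s=\gamma^2\lceil\log_\gamma N\rceil$ and $k=e=2\lceil\log_\gamma N\rceil$. If an index on $m$ points takes $O(m^{1+\rho})$ memory for a constant $\rho>0$, then factor $c$ is achievable with $O(\log\log N)$ calls and $O(N^{1+\rho})$ total memory.

**Corollary 5.9.** Let $\log^2N\le s\le N$. The least $k\ge1$ for which an $(s,k,s)$-reduction achieves factor $c'$ in all metric spaces is $\Theta(\log N/\log s)$ if $c\le c'<2c+1$. For large $N$, it is $1$ if $c'>2c+1$.

## 6. Conclusion

One unfiltered query is enough for window search, and $2c+1$ is the threshold for the factor it can achieve in general metrics. Two questions remain open. We do not know the corresponding threshold in high-dimensional Euclidean space. We also do not know whether the factor of Theorem 5.3 can be reached with near-linearly many index queries during construction. We have not evaluated the method experimentally.

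## Appendix A. Proofs

### Proof of Lemma 5.1

Assume $m\ge2$. Let $H(i)$ be the length of the path from $i$ to the root, and let $E_i=(H(\pi(i)),H(i)]$. Put $\mu_0=\min_ir_i$ and $\mu_n=2^n\mu_0$.

We choose grids $\Gamma_0\supset\Gamma_1\supset\cdots$, where $\Gamma_n$ is a translate of $\mu_n\mathbb Z$. Start with $\Gamma_0=\mu_0\mathbb Z$, which meets every $E_i$. Given $\Gamma_n$, let

$$X_n=\{i:\ r_i\le\mu_n,\ E_i\cap\Gamma_n\ne\emptyset\}.$$

For $i\in X_n$, the interval $E_i$ contains exactly one point of $\Gamma_n$. The grid $\Gamma_n$ splits into two translates of $\mu_{n+1}\mathbb Z$. Let $\Gamma_{n+1}$ be one that meets $E_i$ for at most half of the $i\in X_n$.

Once $\mu_n\ge\max_ir_i$, the number of intervals met falls by at least half at each step. So for each $i$ there is a last $n$ such that $\Gamma_n$ meets $E_i$. Set $\lambda_i=\mu_n$ for this $n$.

A half-open interval that misses a grid is shorter than the grid's spacing. Hence $r_i<2\lambda_i$. The intervals along an upward path also form a single half-open interval, and it misses the grid whose spacing is twice their largest radius. This proves (2).

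At least half of the $i\in X_n$ have $\lambda_i=\mu_n$, so $\sum_n|X_n|\le2m$. Vertex $i$ belongs to $X_n$ exactly when $r_i\le\mu_n\le\lambda_i$, which holds for $\lfloor\log(\lambda_i/r_i)\rfloor+1$ values of $n$. This proves (1).

For the running time, sort the $r_i$. To form $X_{n+1}$, test only the members of $X_n$ and those $i$ with $\mu_n<r_i\le\mu_{n+1}$. When $X_n$ is empty, keep the grid offset and jump to the next scale at which an edge is first tested. There are $O(m)$ tests in total. ∎

### Proof of Lemma 5.2

**Size.** We have $L_i+1\le2+\log_{1+\eta}(K\lambda_i/r_i)$. By Lemma 5.1(1), these sum to $O(m\eta^{-1}\log K)$.

**The proxy lies outside the prefix.** Indices decrease along the path to the root. Let $i'$ be the last vertex on this path with $i'>t$. Then $\tau_{i'}\le v_{i',0}\le\pi(i')\le t$. The search therefore stops no later than $i'$, and $j>t$.

**The proxy is close.** Suppose $j\ne i$. Let $h$ have the largest radius among the vertices on the path from $i$ to $j$, excluding $j$. By Lemma 5.1(2) and the triangle inequality, both $|u_iu_h|$ and $|u_iu_j|$ are less than $2\lambda_h$. Since $\tau_h>t$, we have $f_h(t)>\theta_{h,L_h}\ge K\lambda_h$. Therefore

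$$f\ge f_h(t)-|u_iu_h|>(K-2)\lambda_h=2\lambda_h/\eta>|u_iu_j|/\eta.$$

**The answer is accurate.** The index $l$ exists because $\tau_j\le t$. If $l=0$, then $|u_jy|\le r_j\le f_j(t)$, using $j>t$. If $l>0$, then $v_{j,l-1}>t$, so

$$f_j(t)>\theta_{j,l-1}\ge|u_jy|/(1+\eta).$$

Also $f_j(t)\le(1+\eta)f$. Hence $|u_iy|\le\eta f+(1+\eta)^2f\le(1+4\eta)f$.

**Time.** Redirect each nonroot vertex to its nearest ancestor with a strictly smaller key. The proxy has a smaller key than every earlier vertex on the original path, so it lies on the redirected path from $i$. Keys decrease along that path.

A rooted tree can be preprocessed in linear time and space to return the ancestor at any depth in constant time (Bender and Farach-Colton, 2004). Binary search on depth therefore finds $j$. A second binary search finds $y$ in the list of $j$, which has at most $m$ entries after repeats are dropped.

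The redirection takes $O(m\log m)$ time. Traverse the original tree depth first, keeping the current redirected path in an array. Each vertex needs one binary search and overwrites one cell, which is restored on return. ∎

### Proof of Theorem 5.3

**Correctness.** Let $w\ge2$. Since $\beta^{h-1}<w\le\beta^h$, the window contains a multiple of $\beta^{h-1}$ and lies inside $B$. Moreover $|B|\le\min\{N,2\beta w\}$.

As $q^*\in B$, we have $|qp|\le c\,\mathrm{opt}$. This settles the case $p\in W$. Otherwise $p$ lies in neither half, so both lookups have $i>t$. For a half containing $q^*$,

$$f=f_i(t)\le|pq^*|\le(c+1)\,\mathrm{opt}.\tag{3}$$

By Lemma 5.2, the candidate $y\in W$ from this half satisfies

$$|qy|\le c\,\mathrm{opt}+(1+4\eta)(c+1)\,\mathrm{opt}\le(1+\varepsilon)(2c+1)\,\mathrm{opt}.$$

**Resources.** Apart from the index query and the two distances, every step takes $O(\log N)$ time. Each point lies in at most two blocks per level, and each block has at most $4\beta$ tables. With Lemma 5.2, this gives both size bounds.

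A table on $m$ points is built by scanning the predecessors of each point, in time $O(m^2d)$ plus its size bound. The squared block sizes at level $h$ sum to at most $2N\min\{N,2\beta^h\}$. Over all levels this is $O(N^2)$, which gives the construction time. ∎

### Proof of Lemma 5.4

Every prefix of a rightward or leftward ordering is a rank interval, so it can be searched in time $Q$. Obtain $\pi(i)$ by searching $P_{i-1}$ with $u_i$. Then $r_i=|u_iu_{\pi(i)}|\le cf_i(i-1)$. Compute radii by Lemma 5.1, and use the thresholds $\theta_{i,l}=(1+\eta)^lr_i/c$, again stopping at the first that reaches $K\lambda_i$. This gives the size bound $M'$.

For each threshold $\theta$ we find a position $v\le\pi(i)$ with the following property:

$$|u_iu_v|\le c\theta,\quad\text{and no point before }u_v\text{ is within }\theta\text{ of }u_i.\tag{4}$$

Start with $t=0$ and $v=\pi(i)$. While $v>t+1$, search $P_{t'}$ with $u_i$, where $t'=\lfloor(t+v)/2\rfloor$. If the result is within $c\theta$, set $v$ to its position. Otherwise set $t=t'$.

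Throughout, $|u_iu_v|\le c\theta$ and no point of $P_t$ is within $\theta$. So (4) holds after $O(\log m)$ searches. Replacing the list entries by their running minima preserves (4) and makes the list nonincreasing.

We still have $\tau_i\le\pi(i)$, and $\tau_i>t$ still implies $f_i(t)>K\lambda_i$. Thus both claims about the proxy in Lemma 5.2 hold unchanged. The accuracy step now gives $|u_jy|\le c(1+\eta)f_j(t)$, and hence $|u_iy|\le c(1+4\eta)f$. By (3), the factor is at most

$$c+c(1+4\eta)(c+1)\le(1+\varepsilon)(c^2+2c).\qquad∎$$

### Proof of Theorem 5.5

**Resources.** Applying the doubling property $\lceil\log(2/\eta)\rceil$ times covers a ball of radius $R$ by at most $(4/\eta)^\delta$ sets of diameter at most $\eta R$. Each net therefore has at most $(20/\varepsilon)^\delta$ points.

By Lemma 5.1(1), a table stores $O(m\log(2/\varepsilon))$ nets. It takes $O(\Lambda m)$ words, including its lists, and $O(\Lambda m^2d)$ time to build. Summing as in Theorem 5.3 gives the totals. A query finds its $O(\log(2/\varepsilon))$ nets by binary search and scans them in $O(\Lambda d)$ time.

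**Correctness.** All candidates lie in $W$. Assume $p\notin W$, and consider a half $P_t$ containing $q^*$. By (3), $f\le|pq^*|\le2c\,\mathrm{opt}$.

If $f\le\eta c\,\mathrm{opt}$, then $y$ is already good enough:

$$|qy|\le c\,\mathrm{opt}+(1+4\eta)f\le(1+2\eta)c\,\mathrm{opt}.$$

Now suppose $f>\eta c\,\mathrm{opt}$, and let $Z=|u_jq^*|$. Lemma 5.2 gives $Z\le\eta f+2c\,\mathrm{opt}$ and $\theta\ge f_j(t)\ge(1-\eta)f$. Since $\eta\le1/5$,

$$Z\le\tfrac52c\,\mathrm{opt}\qquad\text{and}\qquad Z\le3f/\eta\le4\theta/\eta.$$

In the other direction, $Z\ge f_j(t)\ge\max\{r_j,\theta/2\}$.

Let $R$ be the least of $r_j,2r_j,4r_j,\dots$ that is at least $Z$. Then $R\le2Z$, so $\theta/2\le R\le8\theta/\eta$. As $\theta\le\theta_{j,L_j}\le2K\lambda_j$, the set $\mathrm{Net}(j,R)$ is stored and scanned.

When this net was built, either $q^*$ was kept, or an earlier point within $\eta R$ of it had been kept. So some $x\in\mathrm{Net}(j,R)\cap P_t$ satisfies

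$$|qx|\le\mathrm{opt}+\eta R\le\mathrm{opt}+5\eta c\,\mathrm{opt}\le(1+\varepsilon)c\,\mathrm{opt}.\qquad∎$$

### Proof of Corollary 5.6

Cole and Gottlieb (2006) give a linear-size index for $m$ points of doubling dimension $\delta$. It answers $(1+\varepsilon)$-ANN queries with $2^{O(\delta)}\log m+(2/\varepsilon)^{O(\delta)}$ operations and distance evaluations. Any subset of $D$, together with one query point, has doubling dimension $O(\delta)$. Use this index in Theorem 5.5 with $\beta=2$, and with $\varepsilon/3$ in both places. The factor is $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

### Proof of Theorem 5.7

Suppose the relevant inequality fails. We construct a dataset, a valid rule for answering calls, and a query distribution on which every deterministic reduction succeeds with probability below $2/3$. Averaging over random bits then covers randomized reductions. We may assume that the budgets $k$ and $e$ hold on every sequence of answers. All implied constants below are absolute.

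**The metric.** Let $D=\{1,\dots,N\}$, where point $x$ has label $x$. Let $G$ be a simple graph on $D$, chosen later. Distinct points are at distance $c+1$ if they are adjacent, and $2c$ otherwise. This is a metric because $c+1\le2c\le2(c+1)$.

For $z\le t$, define a query with window $\{1,\dots,t\}$ and a point $q=q_{z,t}$ with

$$|qx|=\begin{cases}1&x=z,\\ c&x\text{ adjacent to }z,\ x>t,\\ c+2&x\text{ adjacent to }z,\ x\le t,\\ 2c+1&\text{otherwise.}\end{cases}$$

For distinct $x,y\ne z$, we have

$$\big||qx|-|qy|\big|\le c+1\le|xy|\le2c\le|qx|+|qy|.$$

The triangles $q,z,x$ have sides $(1,c+1,c)$, $(1,c+1,c+2)$ or $(1,2c,2c+1)$, all of which are valid. Setting $|qq'|=\min_{x\in D}(|qx|+|xq'|)$ for distinct query points places them all in one metric space.

Here $\mathrm{opt}=1$. If $c'<c+2$, the only correct output is $z$. If $c'<2c+1$, a correct output must be $z$ or a neighbor of $z$ in the window.

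**The calls.** A call on $S$ returns the first of the following that exists:

1. the largest neighbor of $z$ in $S$ that exceeds $t$;
2. $z$, if $z\in S$;
3. $\max S$.

The first answer is a $c$-ANN because all distances from $q$ are at least $1$. The second is exact. In the third case all distances from $q$ to $S$ lie in $[c+2,2c+1]$, and $2c+1\le c(c+2)$.

**The distribution.** Let $h=100k$, $\gamma=100+\lceil s/k\rceil$, and $n_j=\lceil\sqrt N\rceil\gamma^j$ for $0\le j\le h$. Since the inequality fails, $\gamma^h\le N^{O(\kappa)}$. So $n_h\le N/2$ for small $\kappa$ and large $N$.

Independently choose uniform integers $t\in(N/2,N]$ and $J\in[1,h]$. Then choose a uniform integer $z\in(t-n_J,t]$.

**Claim.** Assign any fixed integer $\mathrm{end}(S)$ to each $S\in\mathcal F$. With probability at least $0.96$, every $S\in\mathcal F$ with $z\in S$ and $z\le\mathrm{end}(S)\le t$ satisfies

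$$n_{J-1}\le t-\mathrm{end}(S)<n_J.\tag{5}$$

*Proof.* The upper bound holds because $t-z<n_J$. The event $t-z<2n_{J-1}$ has probability $2/\gamma\le0.02$. Outside this event, a violating set satisfies

$$0\le t-\mathrm{end}(S)<n_{J-1}\qquad\text{and}\qquad n_{J-1}<\mathrm{end}(S)-z<n_J.$$

Fix $S$ and $x\in S$. If $z=x$, the second condition allows at most one value $j$ of $J$, and the first then allows at most $n_{j-1}$ values of $t$. So the pair $(S,x)$ contributes probability at most

$$\frac1h\cdot\frac{2n_{j-1}}N\cdot\frac1{n_j}=\frac2{h\gamma N}.$$

There are at most $sN$ pairs, and $2s/(h\gamma)\le0.02$. ∎

**Part (a).** Let $G$ be complete, and let $\mathrm{end}(S)=\max S$. A call returns $\max S$ unless $z\in S$ and $\max S\le t$. An evaluation at $x\ne z$ returns $c$ if $x>t$, and $c+2$ otherwise.

Run the reduction with these default answers. This run depends only on $t$, and it names at most $e$ points and $k$ sets. The real run is identical and fails unless one of two events occurs:

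- The point $z$ is among the named points. This has probability at most $e/\sqrt N\le N^{-1/6}$.
- A named set has $z\in S$ and $\max S\le t$. When the event in the Claim holds, (5) then puts $J$ among at most $k$ values determined by $t$. So this has probability at most $0.04+k/h=0.05$.

The success probability is below $2/3$, which proves (a).

**Part (b): the graph.** Let

$$\varphi=\frac1{100e},\qquad T=\frac{100(k+1)}\varphi,\qquad\omega_0=\varphi^{k+1}(1-\varphi)^T.$$

Since the inequality fails, $k\log(2e)<\kappa\log N$. Using $(1-\varphi)^T\ge\exp(-200(k+1))$, we see that $k$, $e$, $T$ and $1/\omega_0$ are all at most $N^{O(\kappa)}$.

A *pattern* is a pair of disjoint sets $Y,Z\subseteq D$ with $|Y|\le k+1$ and $|Y|+|Z|\le T$. Its *weight* is $\omega=\varphi^{|Y|}(1-\varphi)^{|Z|}\ge\omega_0$. A vertex *matches* it if it is adjacent to all of $Y$ and none of $Z$. We choose $G$ so that, for every pattern and every interval $I\subseteq D$ with $|I|\ge\sqrt N$,

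$$\text{at most }3\omega|I|\text{ vertices of }I\text{ match the pattern.}\tag{6}$$

To see that such a graph exists, include each edge independently with probability $\varphi$. Vertices outside $Y\cup Z$ match independently with probability $\omega$. By the Chernoff bound, more than $2\omega|I|$ of those in $I$ match with probability at most $\exp(-\omega_0\sqrt N/3)$. The vertices of $Y\cup Z$ add at most $T\le\omega|I|$. There are at most $N^2(2N+1)^T$ choices of interval and pattern, so a union bound gives (6) for small $\kappa$ and large $N$.

**Part (b): a simulation.** Fix $t$. We simulate the reduction using only *tests* of the form "is $x$ adjacent to $z$?". Results are remembered, so no test is repeated.

- For a call on $S$, go through the elements of $S$ exceeding $t$ in decreasing order, testing as needed, and return the first neighbor of $z$. If there is none, return $\max S$ and call $S$ *exposed*.
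- For an evaluation at $x$, test $x$ if needed, and return the distance that would be correct if $x\ne z$.
- Abort as soon as a new test made for an evaluation says yes, or as soon as $T$ tests have been made.

This is a binary decision tree. Each call produces at most one new yes, so every leaf corresponds to a pattern. The weight of the leaf is its probability when tests are answered by independent coins of bias $\varphi$. The weights therefore sum to $1$, and there are at most $1/\omega_0$ leaves. By (6), for each fixed $t$ and $J$, the true probability of a leaf is at most three times its weight.

Under independent coins, the first kind of abort has probability at most $e\varphi=0.01$. The second kind requires the waiting time for the $(k+1)$st yes to be at least $T$. By Markov's inequality, this has probability at most $(k+1)/(\varphi T)=0.01$. So the true abort probability is at most $0.06$.

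**Part (b): the reduction fails.** Let $\mathrm{end}(S)$ be the $T$th largest element of $S$, or $0$ if $|S|<T$. At a non-aborting leaf, every element above $t$ of an exposed set has been tested. There are fewer than $T$ such elements, so exposed sets have $\mathrm{end}(S)\le t$.

Attach two lists to each non-aborting leaf:

- Its *point list* holds the evaluated points, and the elements of each exposed set $S$ that exceed $\mathrm{end}(S)$. It has at most $e+kT$ entries.
- Its *scale list* holds each $j$ with $n_{j-1}\le t-\mathrm{end}(S)<n_j$ for some exposed $S$. It has at most $k$ entries.

Summing over leaves, the probability that $z$ is in the point list of the leaf reached is at most $(e+kT)/(\omega_0\sqrt N)\le0.01$. The probability that $J$ is in the scale list of the leaf reached is at most $\sum_{\text{leaves}}(k/h)\cdot3\omega\le0.03$.

With probability at least $1-0.06-0.01-0.03-0.04=0.86$, there is no abort, neither list is hit, and the event in the Claim holds. In that case $z$ is never evaluated. It also lies in no exposed set $S$: otherwise $z\le\mathrm{end}(S)\le t$, and (5) would put $J$ in the scale list. Hence every simulated answer equals the real one.

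The output is an evaluated point, so it is not $z$. If it lies in the window, it was first tested for an evaluation, because calls test only points above $t$. There was no abort, so it is not adjacent to $z$. The output is therefore incorrect, which proves (b). ∎

### Proof of Lemma 5.8

Take integers $m_0>m_1>\dots>m_h=1$, each divisible by the next, with $m_0\ge N$. An *$i$-cell* is a rank interval $[nm_i,(n+1)m_i)$. For each $i<h$, index every run of consecutive $(i+1)$-cells that lies inside one $i$-cell and inside $[0,N)$.

Let $W_0=\emptyset$, and for $i\ge1$ let $W_i$ be the union of the $i$-cells contained in $W$. Then $W_h=W$, and each $W_{i+1}\setminus W_i$ consists of at most two indexed runs. Query these at most $2h$ runs and return the closest result. This has factor $c$, since one of the runs contains $q^*$.

A point lies in at most $(m_i/m_{i+1})^2$ runs of level $i$. Taking every ratio equal to $\gamma$ proves the first statement.

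For the second statement, let $m_0=2^{\lceil\log N\rceil}$ and $m_i=m_02^{-n_i}$, where

$$n_0=0,\qquad n_{i+1}=\min\{\log m_0,\ n_i+1+\lfloor\rho n_i/4\rfloor\}.$$

Then $h=O(\log\log N)$. Level $i$ has at most $4\cdot2^{(1+\rho/2)n_i}$ runs, each of size at most $m_i$. It therefore takes $O(N^{1+\rho}2^{-\rho n_i/2})$ memory, and these bounds sum to $O(N^{1+\rho})$. ∎

### Proof of Corollary 5.9

For $c\le c'<2c+1$, Theorem 5.7(b) gives $k\log(3s^2)\ge\kappa\log N$. For large $N$, Lemma 5.8 with $\gamma=\lfloor s^{1/5}\rfloor$ fits the budgets and makes $O(\log N/\log s)$ calls. For $c'>2c+1$, apply Theorem 5.3 with $\beta=2$ and a sufficiently small $\varepsilon$. ∎
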